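# Bilinearity Rank of Cones of Nonnegative Functions in Several Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bilinearity rank $\beta(\mathcal K)$ of a proper cone counts the independent bilinear identities implied by complementary slackness. Rudolf, Noyan, Papp and Alizadeh proved that it equals 4 for the nonnegative univariate polynomials of any positive even degree. We show that their upper bound is the case $m=1$ of a general inequality. Suppose that $\mathcal K$ has dimension $N$, and that some relatively open part of the set of extreme rays of its dual is a connected real-analytic $m$-dimensional manifold lying in no hyperplane. Then
$$\beta(\mathcal K)\le \frac{m-1}{m+1}\,N+\binom{m+2}{2}+1 .$$
Equality holds for the univariate polynomial cones and for the real positive semidefinite cones, and the coefficient of $N$ is optimal for every $m$. The largest dimension of a bilinear cone of this kind is $m^3/4+O(m^2)$. We also determine the rank for polynomials nonnegative on $\mathbb R^m$ or on a compact set with interior, for continuous Chebyshev systems on a compact interval or a circle, and for sums of squares over any finite set of functions.

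**Keywords.** Bilinearity rank, Lyapunov rank, nonnegative polynomials, Chebyshev systems, sums of squares

## Introduction

This paper asks how many bilinear complementarity relations a cone of nonnegative functions can have. Primal-dual methods for linear, second order and semidefinite programming use as many such relations as the cone has dimensions. A cone with at least that many is called *bilinear*.

Rudolf, Noyan, Papp and Alizadeh [11] showed that the cone $\mathcal P_{2n+1}$ of nonnegative polynomials of degree at most $2n$ has exactly four independent relations, and that polynomials nonnegative on an interval have two. They obtained the value two for Müntz polynomials with generic exponents. They proposed general Chebyshev systems and sums of squares in several variables for further study.

Gowda and Tao [2] identified the bilinearity rank, now also called the Lyapunov rank, with the dimension of the automorphism group. Gowda, Sznajder and Tao [1] described this group for completely positive cones, whose duals consist of quadratic forms. Orlitzky [10] proved the bound $(N^2-N)/2+1$, which is optimal among all proper cones of dimension $N$. Cones with automorphism orbits of codimension at most one are classified in dimensions three and four [3, 13]. To our knowledge, no earlier bound explains why the rank in [11] stays small as the dimension grows.

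We give such a bound in terms of the number of variables. This number is read from the cone itself. We call $\mathcal K$ *$m$-variate* if the extreme rays of $\mathcal K^*$ contain a relatively open, connected, analytic $m$-dimensional piece that spans the space. Examples are the functions nonnegative on a compact set with interior in $\mathbb R^m$, taken from any finite-dimensional space of analytic functions containing $1$, the coordinates and $\|x\|^2$. Our main result, Theorem 8, is that every $m$-variate cone of dimension $N$ satisfies
$$\beta(\mathcal K)\le \beta_m(N):=\frac{m-1}{m+1}\,N+\binom{m+2}{2}+1. \tag{1}$$
For $m=1$ this reads $\beta(\mathcal K)\le4$. For each $m$, the bound is attained by the semidefinite matrices of order $m+1$, and it is attained up to an additive $2(m-1)$ in arbitrarily large dimensions. It follows that, for fixed $m$, no $m$-variate cone of large dimension is bilinear.

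The main step is to count nilpotent relations. We apply pairs of them to a function with a nondegenerate minimum, and restrict the results to a flag of partial critical sets of that function. Positivity of the Hessian then produces many independent functions.

Section 1 defines $m$-variate cones and turns their relations into differential operators. Section 2 counts the nilpotent relations. Section 3 proves (1) and its sharpness. Section 4 computes exact ranks, including those of the two families proposed in [11].

### Notation

Throughout, $U$ is a real vector space of finite dimension $N$, and $D^*$ is the adjoint of $D\in\operatorname{End}(U)$. Analytic means real-analytic, and submanifolds are embedded. If $U$ consists of functions, $\mathcal P(U,S)$ is the cone of its members that are nonnegative on $S$. For a function space $V$, we write $V^2$ for the span of the products of two members. Linear isomorphism of cones is denoted by $\cong$. The standard facts on Lie algebras that we use are in [6].

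## 1 Bilinear Relations and $m$-variate Cones

Let $\mathcal K\subset U$ be a proper cone, that is, closed, convex, pointed and with nonempty interior. Let $\mathcal K^*\subset U^*$ be its dual.

**Definition 1** *A* bilinear complementarity relation *for $\mathcal K$ is a map $D\in\operatorname{End}(U)$ such that $\langle Du,s\rangle=0$ whenever $u\in\mathcal K$, $s\in\mathcal K^*$ and $\langle u,s\rangle=0$. These maps form a space $\mathfrak g(\mathcal K)$, whose dimension is the* bilinearity rank *$\beta(\mathcal K)$. The cone is* bilinear *if $\beta(\mathcal K)\ge N$.*

**Proposition 2 (Gowda and Tao [2])** *The space $\mathfrak g(\mathcal K)$ is the Lie algebra of the group of linear automorphisms of $\mathcal K$. Thus $D\in\mathfrak g(\mathcal K)$ if and only if $\exp(\tau D)\mathcal K=\mathcal K$ for all real $\tau$.*

Fix an interior point $\omega$ of $\mathcal K$. Let $\mathcal B=\{s\in\mathcal K^*:\langle\omega,s\rangle=1\}$, and let $E$ be the set of extreme points of this compact convex set. Each $D\in\mathfrak g(\mathcal K)$ defines a flow on $E$ by
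$$s\mapsto \frac{\exp(\tau D^*)s}{\langle\omega,\exp(\tau D^*)s\rangle}. \tag{2}$$

**Definition 3** *Let $m\ge1$. The cone $\mathcal K$ is* $m$-variate *if some nonempty relatively open subset $X$ of $E$ is a connected $m$-dimensional analytic submanifold of $U^*$ that spans $U^*$.*

The choice of $\omega$ is immaterial, since two choices are related by a projective map. Nothing is assumed about the rest of $E$.

**Proposition 4** *Let $U$ be a space of analytic functions on a connected open set $\Omega\subset\mathbb R^m$, and let $S\subset\Omega$ have nonempty interior. Then $\mathcal P(U,S)$ is proper and $m$-variate in each of the following cases:*

1. *$S$ is compact and $U$ contains $1,x_1,\dots,x_m,\|x\|^2$;*
2. *$U=V^2$, where $V$ contains $1,x_1,\dots,x_m$.*

**Proof.** Take $\omega=1$ in the first case. In the second, take $\omega=\sum v_i^2$ for a basis $(v_i)$ of $V$. Every quotient $u/\omega$ is bounded on $S$, so $\omega$ is an interior point. The cone is pointed by analyticity.

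Let $c(x)$ be the functional $u\mapsto u(x)/\omega(x)$, and let $\Gamma$ be the closure of $c(S)$. Then $\mathcal B=\operatorname{conv}\Gamma$. In the first case $\Gamma=c(S)$, and $\|x-y\|^2$ exposes $c(y)$. In the second, the injective linear map $s\mapsto(\langle v_iv_j,s\rangle)_{i,j}$ sends $\Gamma$ to rank-one orthogonal projections, and these lie on a sphere. In both cases $E=\Gamma$.

The map $\pi(s)=(\langle x_i,s\rangle/\langle1,s\rangle)_i$ is analytic where $\langle 1,s\rangle>0$, and $\pi\circ c$ is the identity. For an open ball $O\subset S$, the set $X=c(O)$ is therefore an analytic submanifold. By continuity it equals $\Gamma\cap\pi^{-1}(O)$, so it is open in $E$. It spans $U^*$ because no nonzero $u$ vanishes on $O$. ∎

Some condition on the extreme rays is needed. If $U$ is spanned by the squares of $N$ Lagrange basis polynomials, then $\mathcal P(U,\mathbb R)$ is an orthant, which is bilinear for every $N$.

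For an $m$-variate cone we regard the members of $U$ as analytic functions on $X$, with $\omega=1$. A nonzero member vanishes on no open set, and $U$ contains local coordinates at every point. Call $y\in X$ a *peak point* if some $f\in U$ has $f(y)=0$, $df(y)=0$ and a positive definite Hessian at $y$.

**Lemma 5** *Let $\mathcal K$ be $m$-variate.*

1. *Each $D\in\mathfrak g(\mathcal K)$ has the form $Du=\xi_D(u)+w_Du$, where $\xi_D$ is an analytic vector field on $X$ and $w_D=D\omega$. The map $D\mapsto\xi_D$ is a Lie algebra homomorphism whose kernel consists of the scalars.*
2. *The peak points form a nonempty open set.*

**Proof.** A trajectory of (2) starting in $X$ stays in $X$ for small $\tau$. Its initial velocity $\xi_D(s)=D^*s-\langle D\omega,s\rangle s$ is therefore tangent to $X$. Pairing with $u$ gives the formula, and taking commutators gives the homomorphism property. If $\xi_D=0$, then $D$ is multiplication by $w_D$. The values of $w_D$ are then eigenvalues of $D$, so $w_D$ is constant.

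For the second claim we use the farthest point argument of Straszewicz [12]. Choose $s_0\in X$ and an open set $O$ with $O\cap E=X$. Since $s_0$ is extreme, it lies outside the compact set $\operatorname{conv}(\mathcal B\setminus O)$. Hence some closed Euclidean ball, with center $z$, contains $\mathcal B\setminus O$ but not $s_0$. A point $y\in\mathcal B$ farthest from $z$ is extreme and lies in $O$, so $y\in X$.

The affine function $f(s)=(y-z)\cdot(y-s)$ on $\mathcal B$ is a member of $U$. The inequality $\|s-z\|\le\|y-z\|$ gives $f(s)\ge\frac12\|s-y\|^2$, so $y$ is a peak point. For a nearby point, subtract from $f$ its first-order Taylor polynomial at that point, in coordinates taken from $U$. This shows that the set of peak points is open. ∎

## 2 Counting Nilpotent Relations

We begin with a count of vanishing orders, of a kind familiar from linear series on curves.

**Lemma 6** *Let $W$ be a $d$-dimensional space of analytic maps from a connected open set $O\subset\mathbb R^l$ to $\mathbb R^r$. Let $H$ be an analytic function on $O$ whose values are positive definite symmetric $r\times r$ matrices. Then the functions $p^\top Hq$, with $p,q\in W$, span a space of dimension at least $2d/r-1$.*

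**Proof.** Assume $d>0$. Evaluation at some finite set of points is injective on $W$, and remains so when the points move slightly. Approximate a path through these points by a polynomial curve in $O$. Restriction to this curve is injective on $W$, so we may assume that $O$ is an interval.

Put
$$W_k(t)=\{q\in W:q^{(j)}(t)=0\text{ for } j<k\},\qquad L_k(t)=\{q^{(k)}(t):q\in W_k(t)\}.$$
By analyticity, $W_k(t)=0$ for large $k$. Choose $t$ so that the dimensions of all the $W_k$ are constant near $t$.

We claim that $L_{k+1}(t)\subset L_k(t)$. Extend $q\in W_{k+1}(t)$ to a smooth family $q_\tau\in W_{k+1}(\tau)$, and let $\dot q\in W$ be its derivative at $\tau=t$. Differentiating $q_\tau^{(j)}(\tau)=0$ gives $\dot q^{(j)}(t)=-q^{(j+1)}(t)$ for $j\le k$. Thus $\dot q\in W_k(t)$ and $\dot q^{(k)}(t)=-q^{(k+1)}(t)$, which proves the claim.

Let $L_0(t),\dots,L_{h-1}(t)$ be the nonzero spaces in this chain. Then $d=\sum_k\dim L_k(t)\le rh$. Choose $0\ne z\in L_{h-1}(t)$, and for each $k<h$ choose $p_k\in W_k(t)$ with $p_k^{(k)}(t)=z$. Since $z^\top H(t)z>0$, the function $p_i^\top Hp_j$ vanishes at $t$ to order exactly $i+j$. All orders $0,\dots,2h-2$ occur, giving $2h-1$ independent functions. ∎

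**Proposition 7** *Let $\mathcal K$ be $m$-variate, and let $\mathfrak n\subset\mathfrak g(\mathcal K)$ be a Lie subalgebra consisting of nilpotent maps. Then*
$$\dim\mathfrak n\le1+\frac{m-1}{m+1}\,(N+m-1).$$

**Proof.** *Step 1: triangular coordinates.* By Engel's theorem, $U$ has a basis $\varphi_0,\dots,\varphi_{N-1}$ with $D\varphi_j\in\operatorname{span}(\varphi_0,\dots,\varphi_{j-1})$ for all $D\in\mathfrak n$. Since $D\varphi_0=0$, we have $(Du)/\varphi_0=\xi_D(u/\varphi_0)$ wherever $\varphi_0\neq0$. We divide all functions by $\varphi_0$. After this normalization $\varphi_0=1$, and each $D\in\mathfrak n$ acts as the vector field $\xi_D$.

Choose a peak point $y$ at which the division is defined and near which all the ranks of $(d\varphi_1,\dots,d\varphi_j)$ are constant. The normalized space $U$ still contains a function $f$ with a critical point and positive definite Hessian at $y$. From now on we work with germs at $y$.

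Let $j_1<\dots<j_m$ be the indices at which the rank increases. The functions $x_l=\varphi_{j_l}-\varphi_{j_l}(y)$ are local coordinates, and for $j<j_l$ the function $\varphi_j$ depends only on $x_1,\dots,x_{l-1}$. Therefore every $D\in\mathfrak n$ has the form
$$D=\sum_{l=1}^m q_l(x_1,\dots,x_{l-1})\,\partial_l. \tag{3}$$
Let $\mathfrak n_l$ be the subspace on which $q_1=\dots=q_l=0$. Then $\mathfrak n_m=0$. As $q_1$ is a constant, $\dim\mathfrak n\le1+\dim\mathfrak n_1$. This settles $m=1$, so assume $m\ge2$.

*Step 2: a flag of critical sets.* For $1\le l\le m$ put
$$Z_l=\{\partial_{l+1}f=\dots=\partial_mf=0\}.$$
Every principal block of the Hessian of $f$ is positive definite. By the implicit function theorem, $Z_l$ is an analytic graph over $(x_1,\dots,x_l)$. We have $Z_1\subset\dots\subset Z_m$, and $Z_m$ is a full neighborhood of $y$. For $l\ge2$, the restriction of $\partial_lf$ to $Z_l$ vanishes on $Z_{l-1}$ and has nonzero differential there.

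Define $R_1=\{u|_{Z_1}:u\in U\}$ and, for $l\ge2$,
$$R_l=\{u|_{Z_l}:u\in U,\ u|_{Z_{l-1}}=0\}.$$
Then $N=\sum_{l=1}^m\dim R_l$.

*Step 3: one application of $\mathfrak n$.* Let $2\le l\le m$ and $D\in\mathfrak n_{l-1}$. On $Z_l$ we have $Df=q_l\,\partial_lf$, which vanishes on $Z_{l-1}$. These restrictions form a subspace $F_l\subset R_l$. If $q_l\ne0$, then $q_l$ does not vanish identically on $Z_{l-1}$, because it depends only on $x_1,\dots,x_{l-1}$. Hence
$$\dim F_l=\dim(\mathfrak n_{l-1}/\mathfrak n_l).$$
Moreover, no nonzero member of $F_l$ has a differential vanishing all along $Z_{l-1}$. Put $F_1=0$.

*Step 4: two applications of $\mathfrak n$.* Put $J_0=\mathfrak n_1$. For $1\le l\le m-1$, let $J_l$ consist of the fields in $\mathfrak n_1$ that vanish at every point of $Z_l$. The coefficients $q_1,\dots,q_{l+1}$ depend only on $x_1,\dots,x_l$, so $J_l\subset\mathfrak n_{l+1}$. Thus $J_0\supset J_1\supset\dots\supset J_{m-1}=0$. The numbers $d_l=\dim(J_{l-1}/J_l)$ sum to $\dim\mathfrak n_1$.

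Let $1\le l\le m-1$, and let $D,D'\in J_{l-1}\subset\mathfrak n_l$ have coefficients $q_i,q_i'$. Since $\partial_jf=0$ on $Z_l$ for $j>l$,
$$(DD'f)|_{Z_l}=\sum_{i,j>l}q_i\,q'_j\,\partial_i\partial_jf\,\Big|_{Z_l}. \tag{4}$$
Let $G_l$ be the span of these functions. The restrictions to $Z_l$ of the vectors $(q_{l+1},\dots,q_m)$ form a space of dimension $d_l$. Lemma 6, with $r=m-l$, gives
$$\dim G_l\ge\frac{2d_l}{m-l}-1\ge\frac{2d_l}{m-1}-1.$$

Clearly $G_1\subset R_1$. For $l\ge2$, both $q_i$ and $q_j'$ vanish on $Z_{l-1}$, so the functions (4) vanish there together with their differentials. Hence $G_l\subset R_l$ and $F_l\cap G_l=0$.

Adding dimensions over $l$, we obtain
$$N\ge\sum_{l=2}^m\dim F_l+\sum_{l=1}^{m-1}\dim G_l\ge\Big(1+\frac2{m-1}\Big)\dim\mathfrak n_1-(m-1).$$
Together with $\dim\mathfrak n\le1+\dim\mathfrak n_1$, this proves the proposition. ∎

## 3 Main Results

### 3.1 The upper bound

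**Theorem 8** *Every $m$-variate proper cone $\mathcal K$ of dimension $N$ satisfies*
$$\beta(\mathcal K)\le\beta_m(N)=\frac{m-1}{m+1}\,N+\binom{m+2}{2}+1.$$

**Proof.** The Levi decomposition of $\mathfrak g=\mathfrak g(\mathcal K)$ and the Iwasawa decomposition of a Levi factor give $\mathfrak g=\mathfrak k+\mathfrak b$. Here $\mathfrak b$ is a solvable subalgebra, and $\mathfrak k$ generates a compact subgroup of $GL(U)$, because a connected semisimple linear group has finite center.

*The solvable part.* By Lie's theorem, the nilpotent maps in $\mathfrak b$ form a subalgebra $\mathfrak n$ containing $[\mathfrak b,\mathfrak b]$. If $\mathfrak h$ is a Cartan subalgebra of $\mathfrak b$, then $\mathfrak b=\mathfrak h+[\mathfrak b,\mathfrak b]=\mathfrak h+\mathfrak n$.

The complexification of $U$ is a sum of generalized weight spaces of $\mathfrak h$. Each weight $\lambda$ has a common eigenfunction $\psi_\lambda$. Choose $x\in X$ at which no $\psi_\lambda$ vanishes. If $D\in\mathfrak h$ satisfies the $m+1$ linear conditions $\xi_D(x)=0$ and $w_D(x)=0$, then
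$$\lambda(D)\psi_\lambda(x)=(D\psi_\lambda)(x)=0\quad\text{for all }\lambda,$$
so $D\in\mathfrak n$. Hence $\dim\mathfrak b\le\dim\mathfrak n+m+1$. Proposition 7 now gives
$$\beta(\mathcal K)\le\beta_m(N)+\frac{(m-1)^2}{m+1}-\Big(\binom{m+1}2-\dim\mathfrak k\Big). \tag{5}$$

*The compact part.* Choose an inner product on $U^*$ invariant under $\mathfrak k$, and project $X$ radially to the unit sphere. For the induced metric, the fields $\xi_D$ with $D\in\mathfrak k$ are Killing fields. The map $D\mapsto\xi_D$ is injective on $\mathfrak k$, which contains no nonzero scalar.

Fix a peak point $y$. A Killing field is determined by its value and derivative at $y$. So the fields from $\mathfrak k$ that vanish at $y$ form a subalgebra $\mathfrak k_y\subset\mathfrak{so}(m)$. If $c$ is its codimension in $\mathfrak{so}(m)$, then $\dim\mathfrak k\le\binom{m+1}2-c$.

For $m=1$ the theorem now follows from (5). It also follows for $m\ge2$, unless
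$$c\le\binom{m+1}2-\dim\mathfrak k<\frac{(m-1)^2}{m+1}. \tag{6}$$

*The remaining case.* Assume $m\ge2$ and (6). We first show that $c=0$, by the classical gap argument (compare [8]).

- For $m\le3$ this is immediate from (6).
- For $m=4$ we have $c\le1$. A subalgebra of codimension one in $\mathfrak{so}(4)$ would centralize its orthogonal complement and so be an ideal. This contradicts semisimplicity.
- For $m\ge5$ the algebra $\mathfrak{so}(m)$ is simple. A proper subalgebra acts faithfully by skew maps on its orthogonal complement, since the kernel of this action is an ideal. So $c>0$ would give $\binom m2-c\le\binom c2$, that is, $c\ge m-1$, contrary to (6).

Thus $\mathfrak k_y=\mathfrak{so}(m)$. By (6) we also have $\dim\mathfrak k>\binom m2$. The vectors $\xi_D(y)$, $D\in\mathfrak k$, therefore form a nonzero $\mathfrak{so}(m)$-invariant subspace of $T_yX$, which must be all of $T_yX$.

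Filter the fields $\xi_D$, $D\in\mathfrak g$, by their order of vanishing at $y$. Their lowest-order terms form a graded Lie algebra $\mathfrak l=\bigoplus_{j\ge-1}\mathfrak l_j$ of dimension $\beta(\mathcal K)-1$. Here $\mathfrak l_j$ consists of polynomial fields homogeneous of degree $j+1$, with $\mathfrak l_{-1}=\mathbb R^m$ and $\mathfrak l_0\supset\mathfrak{so}(m)$.

We claim that $\dim\bigoplus_{j\ge1}\mathfrak l_j\le m$; the argument is standard for irreducible graded Lie algebras [7]. If $\mathfrak l$ is semisimple, its Killing form pairs $\mathfrak l_j$ with $\mathfrak l_{-j}$, and the claim follows. Otherwise the derived series of the radical yields a nonzero graded abelian ideal $\mathfrak a$. Repeated brackets with constant fields show that $\mathfrak a\cap\mathfrak l_{-1}\neq0$, so $\mathfrak a\supset\mathfrak l_{-1}$ by irreducibility. Only constant fields commute with all constant fields, so $\mathfrak a=\mathfrak l_{-1}$. For $j\ge1$ we get $[\mathfrak l_j,\mathfrak l_{-1}]\subset\mathfrak a\cap\mathfrak l_{j-1}=0$, and hence $\mathfrak l_j=0$. This proves the claim, and therefore
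$$\beta(\mathcal K)\le1+2m+\dim\mathfrak l_0. \tag{7}$$

If $N\ge\binom{m+2}2$, then (7) gives $\beta(\mathcal K)\le(m+1)^2\le\beta_m(N)$.

If $N<\binom{m+2}2$, consider the space $\mathcal H$ of Hessians at $y$ of those $u\in U$ with $u(y)=0$ and $du(y)=0$. Its dimension is at most $N-m-1<\binom{m+1}2$, and it contains a positive definite form. When $\xi_D(y)=0$, the function $Du$ also vanishes to second order. Its Hessian is the image of the Hessian of $u$ under the linear part of $\xi_D$, plus a multiple of the Hessian of $u$. So $\mathcal H$ is invariant under $\mathfrak l_0$.

Under $\mathfrak{so}(m)$, the quadratic forms split into the multiples of the metric and the irreducible space of traceless forms. Hence $\mathcal H$ is the line spanned by the metric, and $\mathfrak l_0\subset\mathbb RI\oplus\mathfrak{so}(m)$. Now (7) gives
$$\beta(\mathcal K)\le2+2m+\binom m2=\binom{m+2}2+1\le\beta_m(N).\qquad∎$$

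### 3.2 Lower bounds

For $a\ge1$, let $V_a=\operatorname{span}(1,t,\dots,t^a,y_1,\dots,y_{m-1})$, and put $\mathcal K_{m,a}=\mathcal P(V_a^2,\mathbb R^m)$. This cone is $m$-variate by Proposition 4. Note that $\mathcal K_{1,a}=\mathcal P_{2a+1}$, and that $\mathcal K_{m,1}$ is the positive semidefinite cone of order $m+1$.

**Theorem 9** *The cone $\mathcal K_{m,a}$ has dimension $N=(m+1)(2a+m)/2$, and*
$$\beta(\mathcal K_{m,a})\ge\beta_m(N)-2(m-1).$$
*If $m=1$ or $a=1$, then $\beta(\mathcal K_{m,a})=\beta_m(N)$.*

**Proof.** Counting monomials gives $N=(2a+1)+(m-1)(a+1)+\binom m2$, which is the stated value.

Homogenize, giving $t_0,t_1$ weight one and each $y_j$ weight $a$. Then $\mathcal K_{m,a}$ becomes the cone of nonnegative weighted forms of degree $2a$ on $\mathbb R^{m+1}$. It is preserved by the substitutions
$$(\mathbf t,\mathbf y)\mapsto(A\mathbf t,\ B\mathbf y+\mathbf q(\mathbf t)),$$
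where $A\in GL_2$, $B\in GL_{m-1}$, and $\mathbf q$ is a vector of binary forms of degree $a$. A substitution acting trivially fixes $t_0^a$, $t_1^a$ and each $y_j$ up to sign, so the kernel of the action is finite. Hence
$$\beta(\mathcal K_{m,a})\ge4+(m-1)^2+(m-1)(a+1)=\beta_m(N)-2(m-1). \tag{8}$$
For $m=1$ this meets the upper bound. For $a=1$, the whole group $GL_{m+1}$ acts with finite kernel, and $\beta_m(N)=(m+1)^2$. ∎

Letting $a\to\infty$ shows that the coefficient of $N$ in (1) cannot be lowered, whatever constant is added. With that coefficient, the case $a=1$ shows that the constant cannot be lowered.

**Corollary 10** *A bilinear $m$-variate cone has dimension at most $(m+1)(m^2+3m+4)/4$. The largest dimension of such a cone is $m^3/4+O(m^2)$.*

**Proof.** The first claim is the inequality $N\le\beta_m(N)$, solved for $N$. By (8), the cone $\mathcal K_{m,a}$ is bilinear for $a=\lfloor(m^2-3m+8)/4\rfloor$, and its dimension is $m^3/4+O(m^2)$. ∎

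## 4 Exact Ranks

### 4.1 Polynomials in several variables

Let $\Pi_d$ be the space of polynomials of degree at most $d$ in $m$ variables. For $S\subset\mathbb R^m$, put $\hat S=\{\sigma(1,x):\sigma\ge0,\ x\in S\}$. The case $d=2$ below goes back to [1, 2].

**Theorem 11** *Let $d\ge2$. If $d$ is even, then $\beta(\mathcal P(\Pi_d,\mathbb R^m))=(m+1)^2$. If $S$ is compact with nonempty interior, then $\beta(\mathcal P(\Pi_d,S))$ is the dimension of the group of linear maps of $\mathbb R^{m+1}$ that send $\hat S$ onto itself.*

**Proof.** By Proposition 4 and Lemma 5, a relation $D$ acts on some ball as a first-order operator $Du=\xi(u)+wu$. Its coefficients $w=D1$ and $\xi(x_i)=Dx_i-wx_i$ are polynomials. For a nonconstant affine function $\ell$,
$$D\ell^d=\ell^{d-1}\big(d\,\xi(\ell)+w\ell\big),\qquad D\ell^{d-1}=\ell^{d-2}\big((d-1)\xi(\ell)+w\ell\big).$$
The two bracketed polynomials thus have degrees at most one and two. It follows that $\deg\xi(\ell)\le2$ and $\deg w\le1$. So $D$ is determined by the $m+1$ affine functions $w$ and $d\,\xi(x_i)+wx_i$. Consequently the first-order operators preserving $\Pi_d$ form a space of dimension at most $(m+1)^2$.

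This space contains the generators $D_A$ of the substitutions $p\mapsto p\circ\exp(\tau A)$ in homogenized polynomials, for $A\in\mathfrak{gl}_{m+1}$. The map $A\mapsto D_A$ is injective, so every relation is some $D_A$. For even $d$ and $S=\mathbb R^m$, every $D_A$ is a relation.

For compact $S$, the extreme rays of the dual cone are spanned by the evaluations at points of $\hat S\setminus\{0\}$. If $D_A$ is a relation, then $\exp(\tau A)$ maps each such point into $\hat S\cup-\hat S$, and into $\hat S$ by continuity in $\tau$. Conversely, $D_A$ is a relation whenever all the maps $\exp(\tau A)$ preserve $\hat S$. ∎

For example, in every degree $d\ge2$ the rank is $\binom{m+1}2+1$ for a ball and $m+1$ for a simplex. For $m=1$ both give the value two of [11].

### 4.2 Chebyshev systems

In one variable we can drop analyticity for Chebyshev systems and give a full classification. Let $T$ be a compact interval or a circle. A *Chebyshev space* is an $N$-dimensional space of continuous functions on $T$ whose nonzero members have at most $N-1$ zeros.

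For real $\lambda_1\le\dots\le\lambda_N$, let $\mathcal E_\lambda$ be the span of the functions $\tau^je^{\lambda_i\tau}$, with $j$ less than the multiplicity of $\lambda_i$. For odd $N$, distinct $\lambda_j$, and numbers $\rho_j$ with $(-1)^{j-1}\rho_j>0$, put
$$\mathcal C_{\lambda,\rho}=\Big\{a\in\mathbb R^N:\ \sum_j a_je^{\lambda_j\tau}\ge0\ \text{ and }\ \sum_j\rho_ja_je^{\lambda_j\tau}\ge0\ \text{ for all }\tau\in\mathbb R\Big\}.$$
For $N=3$, the cones below occur in Hildebrand's classification [3].

**Theorem 12** *Let $U$ be a Chebyshev space on $T$ with $N\ge3$, and let $\mathcal K=\mathcal P(U,T)$.*

1. *Let $T$ be an interval. If $\mathcal K\cong\mathcal P(\mathcal E_\lambda,\mathbb R)$ for some $\lambda$ with $\lambda_1<\lambda_N$, then $\beta(\mathcal K)=2$. Otherwise $\beta(\mathcal K)=1$.*
2. *Let $T$ be a circle. If $\mathcal K\cong\mathcal P_N$, then $\beta(\mathcal K)=4$. If not, then $\beta(\mathcal K)=2$ when $\mathcal K\cong\mathcal C_{\lambda,\rho}$ for some $\lambda,\rho$, and $\beta(\mathcal K)=1$ otherwise.*

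**Proof.** Any $N$ point evaluations are independent. The linear dependence among $N+1$ of them, ordered along an arc, has strictly alternating signs [5]. By Carathéodory's theorem, zero is therefore not a convex combination of evaluations. So $U$ contains a positive function $\omega$, and $\mathcal K$ is proper. For the same reason, since $N\ge3$, no normalized evaluation is a convex combination of others. We may thus identify $E$ with $T$.

*The flow of a relation.* Let $D$ be a nonscalar relation. The fixed points of its flow (2) are eigenvectors of $D^*$. There are at most $N$ of them, since $N+1$ would form a projective frame. The endpoints of an interval are fixed, and each component of the set of nonfixed points is one orbit.

For a nonfixed point $s$, define
$$(\Phi_su)(\tau)=\langle\exp(\tau D)u,s\rangle.$$
This map is injective by the Chebyshev property, and it carries $D$ to $d/d\tau$. Its image is therefore the solution space of a differential equation of order $N$ with constant coefficients.

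Suppose that there is no fixed point. Then $T$ is a circle and is one orbit, of minimal period $p$. The map $\exp(pD)$ is a positive scalar, and after subtracting a scalar from $D$ it is the identity. The image of $\Phi_s$ is then spanned by functions $\cos k\theta$ and $\sin k\theta$, where $\theta=2\pi\tau/p$. Counting zeros gives $2k\le N-1$, and counting dimensions shows that all such $k$ occur. So $\mathcal K$ is the cone of nonnegative trigonometric polynomials of degree $(N-1)/2$. It is isomorphic to $\mathcal P_N$ through the substitution $t=\tan(\theta/2)$.

Suppose now that there is a fixed point. Nonconstant orbits are then parametrized injectively. A nonreal eigenvalue would give a function with infinitely many zeros, so the image of $\Phi_s$ is $\mathcal E_\lambda$, where the $\lambda_j$ are the eigenvalues of $D$.

The vector $s$ is cyclic for $D^*$. Hence the eigenspaces of $D^*$ are lines, and the orbit of $s$ runs from the eigenline of $\lambda_1$ to that of $\lambda_N$. All components therefore have the same ends, and three cases remain.

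(a) $T$ is an interval and only its endpoints are fixed. Then $\lambda_1<\lambda_N$ and $\mathcal K\cong\mathcal P(\mathcal E_\lambda,\mathbb R)$.

(b) $T$ is a circle with one fixed point. Then all the $\lambda_j$ coincide, and $\mathcal K\cong\mathcal P_N$.

(c) $T$ is a circle with two fixed points and two other orbits, through $s$ and $s'$.

In case (c), the invertible map $R=\Phi_{s'}\Phi_s^{-1}$ commutes with $d/d\tau$ on $\mathcal E_\lambda$, so it is a polynomial $\rho(d/d\tau)$. Order the basis functions $g_1,\dots,g_N$ of $\mathcal E_\lambda$ by increasing growth at $+\infty$. Then $Rg_j=(\rho_j+o(1))g_j$, where $\rho_j=\rho(\lambda_j)\ne0$.

We build $g=\sum a_jg_j$ term by term, starting with $a_1=1$. Given $a_1,\dots,a_j$, choose $\tau_j$, beyond all earlier points, at which the partial sum has the sign of $a_j$ and its image under $R$ has the sign of $\rho_ja_j$. Then choose $a_{j+1}$ of sign opposite to $a_j$, and so small that all signs at $\tau_1,\dots,\tau_j$ persist.

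The resulting $g$ has $N-1$ zeros. So $\Phi_s^{-1}g$ has no zero on the second orbit, which means that $Rg$ has none. Thus the products $\rho_ja_j$ share one sign, and the $\rho_j$ alternate. In particular the $\lambda_j$ are distinct. An interior point of $\mathcal K$ with nonzero coefficients shows that $\rho_1,\rho_N>0$. Hence $N$ is odd and $\mathcal K\cong\mathcal C_{\lambda,\rho}$.

*Counting the relations.* We have shown that $\beta(\mathcal K)\ge2$ only for the listed cones. Conversely, translation in $\tau$ gives a nonscalar relation for $\mathcal P(\mathcal E_\lambda,\mathbb R)$ and for $\mathcal C_{\lambda,\rho}$, and $\beta(\mathcal P_N)=4$ by Theorem 9. It remains to prove $\beta(\mathcal K)\le2$ when all nonscalar relations are of type (a), or all are of type (c).

In both situations all nonscalar relations have the same fixed points. This is clear for (a). For (c), every relation $D$ is diagonalizable over $\mathbb R$, and hence so is $\operatorname{ad}D$ on $\mathfrak g(\mathcal K)$. An eigenvector of $\operatorname{ad}D$ with nonzero eigenvalue would be both nilpotent and diagonalizable. So $\mathfrak g(\mathcal K)$ is abelian, and each flow preserves, hence fixes, the two fixed points of any other.

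Only scalar relations therefore fix a point $s$ outside this common set. The orbit of $s$ under the automorphism group is an immersed manifold of dimension $\beta(\mathcal K)-1$ contained in $T$. Hence $\beta(\mathcal K)\le2$. ∎

In particular, the genericity assumption on Müntz polynomials in [11] can be removed.

**Corollary 13** *For all $n\ge2$ and all real $\lambda_0<\dots<\lambda_n$, the cone of functions $\sum a_jt^{\lambda_j}$ nonnegative on $(0,\infty)$ has bilinearity rank two.*

**Proof.** Divide by $t^{\lambda_0}+t^{\lambda_n}$ and extend continuously to $[0,\infty]$. A zero at $0$ or $\infty$ means that $a_0=0$ or $a_n=0$, respectively. By Descartes' rule of signs we obtain a Chebyshev space. The substitution $t=e^\tau$ shows that the first part of Theorem 12 applies. ∎

### 4.3 Sums of squares

Let $V\neq0$ be a finite-dimensional space of real functions on an arbitrary set, and let $\Sigma(V)\subset V^2$ be the proper cone of sums of squares. The next proof adapts Hildebrand's argument for spectrahedral cones generated by rank-one matrices [4]. We do not assume that the dual cone is so generated.

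**Theorem 14** *The rank $\beta(\Sigma(V))$ is the dimension of the space of those $A\in\operatorname{End}(V)$ for which*
$$D(uv)=(Au)v+u(Av) \tag{9}$$
*defines a linear map $D$ on $V^2$. These maps $D$ are all the relations. In particular, $\beta(\Sigma(\Pi_n))=(m+1)^2$ for all $n\ge1$.*

**Proof.** If (9) holds, then $\exp(\tau D)u^2=(\exp(\tau A)u)^2$, so $D$ is a relation. If $D=0$, then at each point the product of the two linear forms $u\mapsto u(x)$ and $u\mapsto(Au)(x)$ vanishes. This forces $A=0$.

For the converse, let $v_1,\dots,v_k$ be a basis of $V$. The map $s\mapsto(\langle v_iv_j,s\rangle)_{i,j}$ identifies $(V^2)^*$ with a space $L$ of symmetric matrices, and the dual cone with the positive semidefinite matrices in $L$ [9]. Point evaluations give a basis $z_1z_1^\top,\dots,z_Nz_N^\top$ of $L$, with the $z_i$ spanning $\mathbb R^k$.

By [4, Lemma 3.6], credited there to Blekherman, the presence of $k$ such matrices with independent $z_i$ makes $\det|_L$ a defining polynomial of minimal degree for this cone. That polynomial is unique up to a positive factor [4, Lemma 3.2]. For a relation $D$, it follows that
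$$\det(\exp(\tau D^*)Y)=e^{2\kappa\tau}\det Y\qquad(Y\in L)$$
for some constant $\kappa$.

The rank of $Y$ is the degree of $\sigma\mapsto\det(Y_0+\sigma Y)$ for any positive definite $Y_0\in L$. So $\exp(\tau D^*)$ preserves rank. For small $\tau$ it maps $z_iz_i^\top$ to $z_i(\tau)z_i(\tau)^\top$, with $z_i(\tau)$ smooth and $z_i(0)=z_i$.

Expand $\det\sum_i\sigma_iz_i(\tau)z_i(\tau)^\top$ by the Cauchy–Binet formula and compare coefficients. By continuity, each maximal minor of $(z_1(\tau),\dots,z_N(\tau))$ equals $e^{\kappa\tau}$ times its value at $\tau=0$. Cramer's rule then gives $z_i(\tau)=G(\tau)z_i$ for a single matrix $G(\tau)$. Differentiating yields $D^*Y=\dot G(0)Y+Y\dot G(0)^\top$, which is (9).

Finally, let $V=\Pi_n$, and put $w=A1$. Apply (9) to $(uv)\cdot1=u\cdot v$ whenever $u,v,uv\in V$. This shows that $A-w$ obeys the Leibniz rule, so $A$ is a first-order operator preserving $\Pi_n$. Such operators form a space of dimension at most $(m+1)^2$. For $n\ge2$ this was shown in the proof of Theorem 11, and for $n=1$ it is trivial. Linear substitutions in the homogenized variables attain this number. ∎

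## 5 Conclusion

The four relations of $\mathcal P_{2n+1}$ are the most that any 1-variate cone can have. With $m$ variables, the number of relations can grow with the dimension, but asymptotically it is at most the fraction $(m-1)/(m+1)$ of what a square system of optimality conditions needs.

Two questions remain open. We have not classified the cones that attain (1). We also do not know whether (1) survives for $m\ge2$ when $X$ is only a topological manifold with no open subset in a hyperplane.
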